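# Error bounds: Slope conditions with exceptional sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound modulus of a lower semicontinuous function on a Banach space is known to be the lower limit of its nonlocal slopes at nearby infeasible points. The paper determines all sets that can be left out of this limit for every such function, local minimizers being always retained. These sets are characterized by a topological condition and a metric one. They include all σ-compact sets of zero length and, in $\mathbb R^n$, some residual sets of dimension $n$. For any other set the resulting criterion fails even qualitatively, and even for Lipschitz functions. If only the topological condition holds and the set has upper length density less than one, a two-sided estimate with a sharp constant remains valid.

*Mathematics Subject Classification.* 49J52, 49J53, 28A78.

*Key words and phrases.* Error bounds, slope, Ekeland variational principle, removable set, Hausdorff measure.

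## 1 Introduction

Estimating the distance to the solution set of an inequality by its residual is a basic task of variational analysis, going back to Hoffman [11]. Let $X$ be a real Banach space, $f:X\to\mathbb R\cup\{\infty\}$, $f(\bar x)=0$, and $S=[f\le 0]$. The function has the *error bound property* at $\bar x$ if $d(x,S)\le cf_+(x)$ for some $c>0$ and all $x$ near $\bar x$. Equivalently, the *error bound modulus*
$$\operatorname{Er}f(\bar x)=\liminf_{x\to\bar x,\ f(x)>0}\frac{f(x)}{d(x,S)}$$
is positive. Most criteria for this property use the *slope* or the *nonlocal slope*, defined for $0<f(x)<\infty$ by
$$|\nabla f|(x)=\limsup_{u\to x}\frac{(f(x)-f(u))_+}{\|u-x\|},\qquad |\nabla f|^\diamond(x)=\sup_{u\ne x}\frac{(f(x)-f_+(u))_+}{\|u-x\|}.$$

For $f$ lower semicontinuous near $\bar x$, Fabian, Henrion, Kruger and Outrata [9, Theorem 2.2] enclosed the modulus between two uniform strict slopes. The same authors later obtained the exact formula
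$$\operatorname{Er}f(\bar x)=\liminf_{x\to\bar x,\ f(x)\downarrow0}|\nabla f|^\diamond(x),\tag{1}$$
see [10], [16, Theorem 2.2], and [6, Corollary 3.5]. The underlying argument is Ioffe's basic lemma [13]. With $|\nabla f|$ in place of $|\nabla f|^\diamond$ one gets a lower estimate. It is exact for convex functions [9] and for lower-$C^1$ functions on $\mathbb R^n$ [17].

These criteria require an inequality at every infeasible point near $\bar x$, except where the residual is already known to be large enough. Slopes, however, are often available only outside a singular set. This paper asks which sets $E$ can be left out of (1). Local minimizers have to be tested in any case (Example 2.1). With that proviso, Theorem 2.1 gives a complete answer: $E$ can be omitted for all $f$ if and only if, near $\bar x$, it is *negligible* in the sense of Definition 2.1. The case $E=\emptyset$ is formula (1), which contains [9, Theorem 2.2 (ii)]. Theorem 4.1 treats sets of positive length that satisfy the topological half of Definition 2.1. It yields local slope criteria that apply in cases where condition C4 of [9] and its refinement [16, Corollary 2.3 (e)] both fail.

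Sets of zero length have played a similar role for differentiable functions on $\mathbb R^n$. The closest precedents are the one-dimensional Denjoy–Clarkson property of gradients, due to Buczolich [2] (see also [12]), and the work of Caffarelli and Crandall [4] on the eikonal equation outside a set of zero length. The pseudometric $\ell_C$ below is related to those generated by locally flat Lipschitz functions [1]. It differs from the metric in [14], where paths must avoid the set. The comparison principles for slopes in [7] require information at all critical points, whereas here only local minimizers are singled out.

Section 2 contains the characterization theorem, and Section 3 describes negligible sets geometrically. Section 4 gives the estimates for sets of positive length. Their subdifferential counterpart in Euclidean spaces is proved in Section 5.

We write $B_r(x)$ and $U_r(x)$ for closed and open balls, $\mathbb B^*$ for the dual unit ball, and $\alpha_+=\max(\alpha,0)$. The set of local minimizers of $f$ in $\operatorname{dom}f$ is $M(f)$. The one-dimensional Hausdorff outer measure (*length*) is $\mathcal H^1$, and $|A|$ is the Lebesgue outer measure of $A\subset\mathbb R$. We put $\inf\emptyset=\infty$, and the supremum of an empty set of nonnegative numbers is $0$.

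## 2 Error Bounds: Admissible Exceptional Sets

For $E\subset X$, define the *uniform strict slope outside $E$* by
$$\overline{|\nabla f|}{}^\diamond_E(\bar x)=\liminf_{\substack{x\to\bar x,\ f(x)\downarrow0\\ x\notin E\setminus M(f)}}|\nabla f|^\diamond(x).$$
Since
$$|\nabla f|^\diamond(x)\ge\max\{|\nabla f|(x),\ f(x)/d(x,S)\},\tag{2}$$
we always have $\operatorname{Er}f(\bar x)\le\overline{|\nabla f|}{}^\diamond_E(\bar x)$.

Neither constant changes if $f$ is replaced by $\infty$ outside a closed ball centered at $\bar x$, because the points outside the ball contribute only $O(f(x))$ to $|\nabla f|^\diamond(x)$. A function that is lower semicontinuous near $\bar x$ may therefore be assumed lower semicontinuous on $X$.

For a compact set $C\subset X$, let $\mathcal G(C)$ consist of all 1-Lipschitz functions $g:X\to\mathbb R$ that are constant in some neighborhood of each point of $C$. Put
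$$\ell_C(x,y)=\sup_{g\in\mathcal G(C)}|g(x)-g(y)|\le\|x-y\|.$$
Lemma 2.1 will show that this is the distance from $x$ to $y$ when travel arbitrarily close to $C$ is free.

**Definition 2.1.**

(i) A compact set $C$ is *thin* if $\ell_C(x,y)=\|x-y\|$ for all $x,y\in X$.

(ii) A set $E$ has *property* (K) if every nonempty closed subset $Y$ of $X$ contained in $E$ has a point with a compact neighborhood in $Y$.

(iii) A set is *negligible* if it has property (K) and all its compact subsets are thin.

Subsets of negligible sets are negligible. No measurability is assumed.

**Theorem 2.1.** *Let $X$ be a Banach space, $\bar x\in X$, and $E\subset X$. The following conditions are equivalent.*

*(i) $\operatorname{Er}f(\bar x)=\overline{|\nabla f|}{}^\diamond_E(\bar x)$ for every $f$ that vanishes at $\bar x$ and is lower semicontinuous near $\bar x$.*

*(ii) The error bound property holds at $\bar x$ for every 1-Lipschitz $f:X\to[0,\infty)$ such that $f(\bar x)=0$, $f$ has no local minimizers in $[f>0]$, and $|\nabla f|=1$ on $[f>0]\setminus E$.*

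*(iii) $E\cap B_\delta(\bar x)$ is negligible for some $\delta>0$.*

The implication (i) ⇒ (ii) follows from (2). The implications (iii) ⇒ (i) and (ii) ⇒ (iii) are proved in the next two subsections.

### 2.1 Sufficiency

For a proper lower semicontinuous function $F$ bounded from below and $\lambda>0$, put
$$Z_\lambda(F)=\{z\in\operatorname{dom}F:\ F(z)\le F(u)+\lambda\|u-z\|\ \text{ for all }u\in X\}.$$
This set is closed and increases with $\lambda$, and $F$ is $\lambda$-Lipschitz on it. The Ekeland variational principle [8] says that for each $x\in\operatorname{dom}F$ there is a $z\in Z_\lambda(F)$ with $F(z)+\lambda\|z-x\|\le F(x)$.

**Proposition 2.1.** *Let $F:X\to[0,\infty]$ be lower semicontinuous, $S=[F=0]\neq\emptyset$, $0<F(x)<\infty$, $\gamma>0$, and $O=U_{d(x,S)}(x)$. If $Z_\gamma(F)\cap O$ is negligible and disjoint from $M(F)$, then $\gamma\,d(x,S)\le F(x)$.*

*Proof.* Suppose that $F(x)<\gamma\,d(x,S)$, and put $Z=\bigcup_{\lambda<\gamma}Z_\lambda(F)$. The Ekeland principle, with a constant strictly between $F(x)/d(x,S)$ and $\gamma$, gives a point $z_0\in Z\cap O$. Choose $r>0$ with $B_r(z_0)\subset O$. Then $Y=\operatorname{cl}(Z\cap U_r(z_0))$ is a nonempty closed subset of $Z_\gamma(F)\cap O$.

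By (K), there is an open set $V$ such that $Y\cap V$ is nonempty and relatively compact. By the definition of $Y$, the set $V$ contains a point $z\in Z_\lambda(F)\cap U_r(z_0)$ with some $\lambda<\gamma$. Take $R>0$ with $B_R(z)\subset V\cap U_r(z_0)$. The set $C=Y\cap B_R(z)$ is compact, thin, and disjoint from $M(F)$, and
$$Z\cap B_R(z)\subset C.\tag{3}$$

Fix $\mu\in(\lambda,\gamma)$ and put $\eta=(\mu-\lambda)R/\mu$. Since $C$ is thin, for each $y\in C$ there is a $g_y\in\mathcal G(C)$ with $g_y(z)=0$ and $g_y(y)>\|y-z\|-\eta$. By compactness, the maximum $g_0$ of finitely many of these functions satisfies $g_0>\|\cdot-z\|-\eta$ on $C$. The function
$$g=\max\{g_0,\ \|\cdot-z\|-\eta\}$$
coincides with $g_0$ near $C$. Hence $g\in\mathcal G(C)$, and $g(z)=0$. For $H=F+\mu g$ and any $u\in X$,
$$H(u)\ge F(z)-\lambda\|u-z\|+\mu(\|u-z\|-\eta)=H(z)+(\mu-\lambda)(\|u-z\|-R).$$
Thus $H$ is bounded from below and $[H\le H(z)]\subset B_R(z)$.

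Let $0<\varepsilon<\gamma-\mu$. By the Ekeland principle, $H$ has a minimizing sequence in $Z_\varepsilon(H)\cap[H\le H(z)]$. This set is contained in $Z_{\mu+\varepsilon}(F)\cap B_R(z)$, and hence in $C$ by (3). So $H$ attains its minimum at a point of $C$. As $g$ is constant near that point, it is a local minimizer of $F$. This is a contradiction. □

*Proof of* (iii) ⇒ (i). Assume that $f$ is lower semicontinuous on $X$. Let $0<\gamma<\overline{|\nabla f|}{}^\diamond_E(\bar x)$ and $F=f_+$. Every $z\in Z_\gamma(F)\setminus S$ satisfies $|\nabla f|^\diamond(z)\le\gamma$ and $0<f(z)\le\gamma\|z-\bar x\|$. Hence, for small $\delta$, the set $(Z_\gamma(F)\setminus S)\cap B_\delta(\bar x)$ is contained in $E\setminus M(f)$ and is negligible. The functions $F$ and $f$ coincide on the open set $X\setminus S$.

If $x\in B_{\delta/2}(\bar x)$ and $0<f(x)<\infty$, then $U_{d(x,S)}(x)\subset B_\delta(\bar x)\setminus S$. Proposition 2.1 gives $\gamma\,d(x,S)\le f(x)$. Consequently $\operatorname{Er}f(\bar x)\ge\gamma$. □

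**Remark 2.1.** No linear structure has been used so far. The implication (iii) ⇒ (i) holds in every complete metric space.

### 2.2 Necessity

Let $C$ be a nonempty compact set and let $Q\supset C$ be compact and convex. For $r>0$ and a polygonal path $\xi$, let $L_r(\xi)$ be the length traveled by $\xi$ outside $C_r=\{u:d(u,C)<r\}$. For $x,y\in Q$, let $\ell_r(x,y)$ be the infimum of $L_r(\xi)$ over all polygonal paths in $Q$ from $x$ to $y$. This is a pseudometric on $Q$ dominated by the norm.

**Lemma 2.1.** *As $r\downarrow0$, $\ell_r$ increases to $\ell_C$ uniformly on $Q\times Q$.*

*Proof.* Monotonicity is clear. Each $g\in\mathcal G(C)$ is locally constant on $C_r$ for small $r$. For such $r$, integration along paths gives $|g(x)-g(y)|\le\ell_r(x,y)$. Hence $\ell_C\le\sup_r\ell_r$.

Conversely, fix $r>0$, $x,y\in Q$, and $\eta\in(0,r/2]$. Consider the 1-Lipschitz function
$$g(u)=\inf_{q\in Q}\{\ell_r(q,y)+(\|u-q\|-\eta)_+\},\qquad u\in X.$$
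If $c\in C$, $u\in B_\eta(c)$, and $q\in Q$, then the segment $[c,q]$ shows that
$$\ell_r(c,y)\le\ell_r(q,y)+(\|c-q\|-r)_+\le\ell_r(q,y)+(\|u-q\|-\eta)_+,$$
with equality for $q=c$. So $g$ is constant on $B_\eta(c)$, and $g\in\mathcal G(C)$. Since $g(y)=0$, $g(x)\ge\ell_r(x,y)-\eta$, and $\eta$ is arbitrarily small, we get $\ell_C\ge\ell_r$. The convergence is uniform by Dini's theorem. □

The next lemma shows that a set which shortens some distance shortens distances by arbitrarily large factors.

**Lemma 2.2.** *If a compact set $C$ is not thin, there is a compact convex set $Q\supset C$ such that*
$$\inf\left\{\frac{\ell_C(x,y)}{\|x-y\|}:\ x,y\in Q,\ x\ne y\right\}=0.$$

*Proof.* Take $x,y$ with $a:=\ell_C(x,y)<\|x-y\|$. The closed convex hull $Q$ of $C\cup\{x,y\}$ is compact. Suppose that the infimum in the statement is positive. Then $(Q,\ell_C)$ is a compact metric space. It has approximate midpoints by Lemma 2.1, and therefore exact midpoints. Repeated bisection (see [3, Section 2.4]) gives an isometric map $\xi:[0,a]\to(Q,\ell_C)$ joining $x$ to $y$. This map is Lipschitz with respect to the norm.

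Put $T=\{t:\xi(t)\notin C\}$. For $g\in\mathcal G(C)$, the function $g\circ\xi$ is 1-Lipschitz and has zero derivative outside $T$. Thus $|g(x)-g(y)|\le|T|$. It follows that $a\le|T|$, so $T$ has full measure in $[0,a]$.

If $\|q-p\|<d(p,C)$, then $(\|q-p\|-\|\cdot-p\|)_+$ belongs to $\mathcal G(C)$, whence $\ell_C(p,q)=\|p-q\|$. Therefore $\|\xi(t')-\xi(t)\|=|t'-t|$ for $t\in T$ and $t'$ near $t$. For every $x^*\in\mathbb B^*$, the Lipschitz function $x^*\circ\xi$ thus has derivative of modulus at most $1$ almost everywhere. This gives $\|x-y\|\le a$, a contradiction. □

**Lemma 2.3.** *Suppose that $E\cap B_\delta(\bar x)$ is not negligible, and let $\varepsilon>0$. Then there are a lower semicontinuous $h:X\to[0,\infty]$ and points $p,q\in B_{2\delta}(\bar x)$ such that:*

*(a) $\operatorname{dom}h\subset B_{2\delta}(\bar x)$ and $[h=0]\subset\{p\}$;*

*(b) $h(q)<\varepsilon\,d(q,\{p,\bar x\})$;*

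*(c) if $0<h(z)<\infty$, then $z\notin M(h)$, and $|\nabla h|(z)\ge1$ unless $z\in E$.*

*Proof. Case 1: property* (K) *fails.* Let $Y\subset E\cap B_\delta(\bar x)$ be nonempty, closed, and nowhere locally compact. We use Hurewicz's construction, cf. [15, Theorem 7.10].

For $y\in Y$ and $r>0$, the set $Y\cap B_{r/2}(y)$ is complete and not compact. It therefore contains an infinite $\sigma$-separated sequence for some $\sigma>0$. Closed balls about the terms of this sequence, with radii at most $\min(\sigma/3,r/2)$, lie in $B_r(y)$ and are at least $\sigma/3$ apart. Start with one ball centered in $Y$ and repeat this step inside each new ball.

Every $\beta\in\mathbb N^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$, determines nested balls shrinking to a point $y_\beta\in Y$. The union of each generation of balls is closed, so $Y'=\{y_\beta:\beta\in\mathbb N^{\mathbb N}\}$ is closed. The map $\beta\mapsto y_\beta$ is a homeomorphism onto $Y'$. For $c>0$ put
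$$h(y_\beta)=c\sum_{k\ge1}\frac{2^{-k}}{\beta_k},\qquad h=\infty\ \text{ outside }Y'.$$
This function is positive and lower semicontinuous. Increasing a remote coordinate of $\beta$ gives a nearby point with a smaller value, so $M(h)=\emptyset$. It remains to take $p=\bar x$, any $q\in Y'\setminus\{\bar x\}$, and $c$ small enough.

*Case 2: a compact set $C\subset E\cap B_\delta(\bar x)$ is not thin.* Put $\kappa=\min(\varepsilon,1)/9$. By Lemma 2.2, choose $Q$ and $x,y\in Q$ with $\ell_C(x,y)<\kappa\|x-y\|$. Choose $N\in\mathbb N$ with $\rho:=\|x-y\|/N\le\delta/2$.

By Lemma 2.1, for every $k$ there is a polygonal path in $Q$ from $x$ to $y$ with $L_{1/k}<\kappa N\rho$. Its first visits to the spheres of radii $\rho,2\rho,\dots,N\rho$ about $x$ cut out $N$ consecutive pieces, and one of these has $L_{1/k}<\kappa\rho$. Stop that piece when it first reaches distance $\rho$ from its initial point $p_k$. We obtain a polygonal path $\xi_k:[0,1]\to Q\cap B_\rho(p_k)$ with
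$$\xi_k(0)=p_k,\qquad\|\xi_k(1)-p_k\|=\rho,\qquad L_{1/k}(\xi_k)<\kappa\rho.$$
Since $\kappa<1$, this path meets $C_{1/k}$. Restricting $k$ to an infinite set, we may assume that $p_k\to p$. Then $d(p,C)\le\rho$, so $B_\rho(p)\subset B_{2\delta}(\bar x)$.

Let $(a_j)_{j\ge1}$ be dense in $Q$, and define
$$\varphi_k(t)=L_{1/k}\big(\xi_k|_{[0,t]}\big)+\kappa\sum_{j\ge1}2^{-j}\Big(\|a_j-p_k\|-d\big(a_j,\xi_k([0,t])\big)\Big).\tag{4}$$
The series is modeled on Whitney's size functions [19] and serves to exclude local minimizers. Every term in (4) is nondecreasing in $t$, and $0\le\varphi_k\le2\kappa\rho$.

Let $\Lambda$ be the set of all cluster points of sequences $(\xi_k(t_k),\varphi_k(t_k))$ with $t_k\in[0,1]$. It is a compact subset of $(Q\cap B_\rho(p))\times[0,2\kappa\rho]$. Hence
$$h(z)=\inf\{\alpha:(z,\alpha)\in\Lambda\}$$
is lower semicontinuous, and the infimum is attained when it is finite.

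The domain of $h$ contains points at distances $\rho/2$ and $\rho$ from $p$. One of these two points, say $q$, is at distance at least $\rho/4$ from $\bar x$. Thus $h(q)\le2\kappa\rho\le8\kappa\,d(q,\{p,\bar x\})$, which proves (b).

Now let $z\in\operatorname{dom}h\setminus\{p\}$ and $0<s<\|z-p\|$. Along a subsequence, $\xi_k(t_k)\to z$ and $\varphi_k(t_k)\to h(z)$. For large $k$, let $\tau_k<t_k$ be the first time at which $\xi_k$ meets $B_s(z)$. Then $\|\xi_k(\tau_k)-z\|=s$. Choose $j$ with $\|a_j-z\|<s/3$. For large $k$,
$$d\big(a_j,\xi_k([0,\tau_k])\big)\ge 2s/3,\qquad d\big(a_j,\xi_k([0,t_k])\big)\le s/3.$$
Therefore any cluster point $u$ of $(\xi_k(\tau_k))$ satisfies
$$\|u-z\|=s,\qquad h(u)\le h(z)-\kappa2^{-j}s/3.$$
So $h(z)>0$ and, since $s$ is arbitrarily small, $z\notin M(h)$. In particular, (a) holds.

Suppose in addition that $z\notin C$ and $s<d(z,C)$. Then $B_s(z)$ misses $C_{1/k}$ for large $k$. The first term in (4) increases by at least $s-\|\xi_k(t_k)-z\|$ between $\tau_k$ and $t_k$. Hence $h(u)\le h(z)-s$. Letting $s\downarrow 0$ gives $|\nabla h|(z)\ge1$, and (c) follows. □

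*Proof of* (ii) ⇒ (iii). Suppose that (iii) fails. Apply Lemma 2.3 successively with $\delta=\delta_j$ and $\varepsilon=1/j$ to obtain $h_j,p_j,q_j$. Here $\delta_1=1$, and $\delta_{j+1}\in(0,\delta_j/2]$ is chosen so that $8\delta_{j+1}$ does not exceed any nonzero number among $\|p_j-\bar x\|$ and $\|q_j-\bar x\|$. Note that $q_j\ne\bar x$ by (b).

If $i>j$, then $\|p_i-\bar x\|\le\|q_j-\bar x\|/4$. If $i<j$ and $p_i\ne\bar x$, then $\|q_j-\bar x\|\le\|p_i-\bar x\|/4$. For $P=\{\bar x,p_1,p_2,\dots\}$ it follows that
$$d(q_j,P)\ge\tfrac12\,d(q_j,\{p_j,\bar x\})>0.\tag{5}$$

Put $h(\bar x)=0$ and $h=\min_jh_j$ elsewhere. Near any point other than $\bar x$, all but finitely many $h_j$ are identically $\infty$. So $h$ is lower semicontinuous and satisfies (c), and $[h=0]\subset P$. Consider its Pasch–Hausdorff envelope
$$f(z)=\inf_{y\in X}\{h(y)+\|y-z\|\}.$$
It is 1-Lipschitz and $0\le f\le h$. Lower semicontinuity of $h$ gives $S=[f=0]=[h=0]$.

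Let $f(z)>0$. If $f(z)=h(z)$, then (c) and the inequality $f\le h$ show that $z\notin M(f)$, and that $|\nabla f|(z)=1$ unless $z\in E$.

If $f(z)<h(z)$, then by lower semicontinuity a minimizing sequence $(y_i)$ for $f(z)$ eventually stays outside some ball $B_{s_0}(z)$. For $0<s<s_0$,
$$f\Big(z+s\frac{y_i-z}{\|y_i-z\|}\Big)\le h(y_i)+\|y_i-z\|-s\to f(z)-s.$$
Hence $|\nabla f|(z)=1$, and again $z\notin M(f)$.

Thus $f$ satisfies the assumptions in (ii). On the other hand, $q_j\to\bar x$, and (b) together with (5) gives $0<f(q_j)\le(2/j)\,d(q_j,S)$. So $\operatorname{Er}f(\bar x)=0$, and (ii) fails. This completes the proof of Theorem 2.1. □

Local minimizers cannot be omitted even when there are only countably many of them.

**Example 2.1.** Let $f(x)=\min\{|x|,\ \inf_{k\ge1}(4^{-k}+|x-2^{-k}|)\}$ on $\mathbb R$. Then $S=\{0\}$, and $|\nabla f|=1$ outside $\{0\}\cup\{2^{-k}:k\ge1\}$. Nevertheless $\operatorname{Er}f(0)=0$, because $f(2^{-k})\le4^{-k}$.

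By Theorem 2.1, the following criterion is necessary and sufficient for the error bound property of a function lower semicontinuous near $\bar x$.

**E1.** $\overline{|\nabla f|}{}^\diamond_E(\bar x)>0$ for some negligible set $E$.

## 3 Negligible Sets

Recall that a set is *purely unrectifiable* if it meets every Lipschitz curve in a set of zero length.

**Proposition 3.1.**

*(i) Every subset of a σ-compact set has property* (K). *In particular,* (K) *is automatic if $\dim X<\infty$.*

*(ii) Let $A\subset\mathbb B^*$ and $c>0$ satisfy $\sup_{x^*\in A}|\langle x^*,x\rangle|\ge c\|x\|$ for all $x\in X$. If $C$ is compact and $|x^*(C)|=0$ for all $x^*\in A$, then $C$ is thin. In particular, every set of zero length with property* (K) *is negligible.*

*(iii) If $\dim X<\infty$, a Borel set of σ-finite length is negligible if and only if it is purely unrectifiable.*

*Proof.* (i) Apply the Baire category theorem to the closed set $Y$ in Definition 2.1.

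(ii) Let $x^*\in A$, and let $J\supset x^*(C)$ be open with $|J|<\varepsilon$. The function
$$g(u)=\int_0^{\langle x^*,u\rangle}\mathbf 1_{\mathbb R\setminus J}(t)\,dt$$
belongs to $\mathcal G(C)$, and $|g(x)-g(y)|\ge|\langle x^*,x-y\rangle|-\varepsilon$. Hence $\ell_C(x,y)\ge c\|x-y\|$ for all $x,y$, and $C$ is thin by Lemma 2.2. If $\mathcal H^1(C)=0$, one can take $A=\mathbb B^*$.

(iii) By the Besicovitch–Federer theorem [18, Theorem 18.1], a purely unrectifiable Borel set of finite length in $\mathbb R^n$ has null orthogonal projection on almost every line. The same then holds for countable unions of such sets. Choose $n$ linearly independent directions with null projections, and apply (i) and (ii).

Conversely, let a Borel set $E$ meet a Lipschitz curve $\xi$ in positive length. The parameters at which $\xi'$ vanishes or does not exist are mapped to a set of zero length. So there is a compact set $T\subset\xi^{-1}(E)$ of positive measure on which $\xi'$ exists and is nonzero. Put $C=\xi(T)$, and let $t\in T$ be a density point of $T$. For every $g\in\mathcal G(C)$, the derivative of $g\circ\xi$ vanishes on $T$. Hence, as $s\downarrow0$,
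$$\ell_C(\xi(t),\xi(t+s))\le\operatorname{Lip}(\xi)\,\big|[t,t+s]\setminus T\big|=o(s).$$
Since $\xi'(t)\ne0$, the set $C$ is not thin. □

Negligible sets can be large in both category and dimension.

**Example 3.1.** Let $D\subset\mathbb R$ be a dense $G_\delta$ set of measure zero and Hausdorff dimension $1$. Then $D^n\subset\mathbb R^n$ is residual and has dimension $n$ by the product inequality [18, Theorem 8.10]. It is negligible by Proposition 3.1 (ii), applied to the coordinate functionals.

The σ-finiteness assumption in Proposition 3.1 (iii) is needed.

**Example 3.2.** A compact connected set $C$ with more than one point is never thin, because each $g\in\mathcal G(C)$ is constant on $C$. This applies to the von Koch curve, which is purely unrectifiable.

In infinite dimensions, zero length alone is not sufficient.

**Example 3.3.** Let $\dim X=\infty$. Carry out the construction in Case 1 of Lemma 2.3 with $Y=X$, choosing the radii of the $k$-th generation so that their sum is less than $2^{-k}$. The resulting closed set $E=Y'$ has zero length. For every $\bar x\in E$ and $\delta>0$, the set $E\cap B_\delta(\bar x)$ contains a closed copy of $\mathbb N^{\mathbb N}$ and so fails (K). Hence condition (ii) of Theorem 2.1 fails at every point of $E$.

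## 4 Primal Space Criteria with Sets of Positive Length

A set of positive length need not be negligible, but under property (K) the loss it causes is bounded by its length. For $0<f(x)<\infty$ put
$$\Omega(x)=\{u:\ \|u-x\|<d(x,S),\ f(u)\le f(x)\}.$$

**Theorem 4.1.** *Let $f$ be lower semicontinuous on a Banach space, $S\ne\emptyset$, $0<f(x)<\infty$, and $\gamma>0$. Suppose that $E$ has property* (K) *and that every $u\in\Omega(x)$ with $|\nabla f|^\diamond(u)<\gamma$ belongs to $E\setminus M(f)$. Then*
$$d(x,S)\le\frac{f(x)}{\gamma}+\mathcal H^1(E\cap\Omega(x)).\tag{6}$$

*Proof.* We reparametrize the values of $f$ so that the exceptional set is reduced to a set of zero length.

Assume that the right-hand side of (6) is finite, and fix $\theta\in(0,1)$ and $\varepsilon>0$. Put $F=f_+$ and $Z=Z_{\theta\gamma}(F)\cap\Omega(x)$. Then $Z$ is a Borel subset of $E\setminus M(F)$, and the restriction $\mu$ of $\mathcal H^1$ to $Z$ is a finite Borel measure. Its image under $F$ is concentrated on $(0,F(x)]$. Let $t_1,t_2,\dots$ be the atoms of this image, if any, and let $\nu_1$ be its nonatomic part.

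No point $z\in Z\cap[F=t_i]$ is a local minimizer, so $d(z,[F\le t_i-\eta])\to0$ as $\eta\downarrow0$. Since $\mu$ is finite, for each $n\ge1$ there is an $\eta_{in}\in(0,t_i)$ such that
$$d(z,[F\le t_i-\eta_{in}])<\varepsilon2^{-i-n}\tag{7}$$
for all $z\in Z\cap[F=t_i]$ outside a set of $\mu$-measure less than $1/n$. Let $\nu_2$ be the sum, over all $i$ and $n$, of the uniform measures of mass $\varepsilon2^{-i-n}$ on the intervals $(t_i-\eta_{in},t_i)$. Its total mass is at most $\varepsilon$.

The function
$$\psi(t)=t/\gamma+(\nu_1+\nu_2)((0,t]),\qquad0\le t\le F(x),$$
is continuous and strictly increasing. Put $G=\psi\circ F$ on $[F\le F(x)]$ and $G=\infty$ elsewhere. Then $G$ is lower semicontinuous, $[G=0]=S$, and $M(G)\subset M(F)$. Consider
$$A=Z_\theta(G)\cap U_{d(x,S)}(x).$$
Since $\psi(t)-\psi(t')\ge(t-t')/\gamma$ for $t\ge t'$, we have $A\subset Z$. We claim that $\mu(A)=0$.

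If $z\in Z\cap[F=t_i]$ satisfies (7) for some $n$, there is a $u$ with
$$\|u-z\|<\varepsilon2^{-i-n}\le G(z)-G(u),$$
and so $z\notin A$. Hence $\mu(A\cap[F=t_i])=0$ for every $i$.

Let $A'=A\setminus\bigcup_i[F=t_i]$. As $G$ is $\theta$-Lipschitz on $A'$, there is a Borel set $W\supset G(A')$ with $|W|\le\theta\mu(A')$. The Stieltjes measure of $\psi$ dominates $\nu_1$, and its image under $\psi$ is Lebesgue measure on the range of $\psi$. Therefore
$$\mu(A')\le\nu_1(\psi^{-1}(W))\le|W|\le\theta\mu(A').$$
This forces $\mu(A')=0$ and proves the claim.

Thus $A$ has zero length and property (K), and it is disjoint from $M(G)$. By Proposition 3.1 (ii) it is negligible. Proposition 2.1, applied to $G$ with the constant $\theta$, yields
$$\theta\,d(x,S)\le G(x)\le f(x)/\gamma+\mathcal H^1(E\cap\Omega(x))+\varepsilon.$$
Let $\varepsilon\downarrow0$ and $\theta\uparrow1$. □

The local form of (6) involves the *upper length density* of $E$ relative to $f$ at $\bar x$:
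$$\Theta_E=\limsup_{x\to\bar x,\ f(x)\downarrow0}\frac{\mathcal H^1(E\cap\Omega(x))}{d(x,S)}.$$

**Corollary 4.1.** *If $f$ is lower semicontinuous near $\bar x$, $E$ has property* (K), *and $\Theta_E<1$, then*
$$(1-\Theta_E)\,\overline{|\nabla f|}{}^\diamond_E(\bar x)\le\operatorname{Er}f(\bar x)\le\overline{|\nabla f|}{}^\diamond_E(\bar x).$$

*Proof.* Only the first inequality needs proof, and we may assume that $f$ is lower semicontinuous on $X$. Let $0<\gamma<\overline{|\nabla f|}{}^\diamond_E(\bar x)$ and $\Theta_E<\theta<1$. The set $\Omega(x)$ lies in $B_{2\|x-\bar x\|}(\bar x)\cap[0<f\le f(x)]$. So Theorem 4.1 applies whenever $x$ is near $\bar x$ and $f(x)>0$ is small, and it gives $f(x)\ge\gamma(1-\theta)\,d(x,S)$. Points with $f(x)$ bounded away from $0$ do not affect $\operatorname{Er}f(\bar x)$. □

Corollary 4.1 provides two further criteria for a function lower semicontinuous near $\bar x$. In both, $E$ denotes some set with property (K) and $\Theta_E<1$.

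**E2.** $\overline{|\nabla f|}{}^\diamond_E(\bar x)>0$.

**E3.** $\displaystyle\liminf_{x\to\bar x,\ f(x)\downarrow0,\ x\notin E}|\nabla f|(x)>0\quad$ and $\quad\displaystyle\liminf_{x\to\bar x,\ f(x)\downarrow0,\ x\in M(f)}\frac{f(x)}{d(x,S)}>0$.

Criterion E2 is necessary and sufficient, and E3 ⇒ E2 by (2). The second condition in E3 holds trivially if no infeasible local minimizers accumulate at $\bar x$. In that case E3 involves only local slopes and the size of $E$.

Criterion C4 of [9], namely $\liminf_{x\to\bar x,\,f(x)\downarrow0}|\nabla f|(x)>0$, is the case $E=\emptyset$ of E3. The next example shows that E3 is strictly weaker than C4 and that the factor $1-\Theta_E$ cannot be improved.

**Example 4.1.** Let $\theta_i\in(0,1)$ and $\theta_i\to\theta\in[0,1)$. For $i\ge1$ put
$$b_i=\frac1{i+1},\qquad a_i=\frac1{2i(i+1)},\qquad c_i=(1-\theta_i)a_i.$$
Define $f:\mathbb R\to[0,\infty]$ by $f(0)=0$,
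$$f(b_i+t)=\min\{t,\ c_i+(t-c_i)/i\},\qquad0\le t\le a_i,$$
and $f=\infty$ elsewhere. This function is lower semicontinuous and has no local minimizers in $[0<f<\infty]$.

For $0<t\le a_i$ we have $d(b_i+t,S)=t$ and $\Omega(b_i+t)=(b_i,b_i+t]$. Let $E=\bigcup_i(b_i+c_i,\,b_i+a_i]$. Both slopes equal $1$ on $[0<f<\infty]\setminus E$, and
$$\Theta_E=\theta,\qquad\overline{|\nabla f|}{}^\diamond_E(0)=1,\qquad\operatorname{Er}f(0)=1-\theta.$$
So E3 holds, and the lower estimate in Corollary 4.1 is attained.

Along $x_i=b_i+a_i$, both $|\nabla f|(x_i)$ and $f(x_i)/|x_i|$ tend to $0$. Hence C4 fails. So does the criterion of [16, Corollary 2.3 (e)], which uses the maximum of these two quantities.

## 5 Subdifferential Criteria: Finite Dimensional Case

In this section $X=\mathbb R^n$ carries the Euclidean norm, $\partial f$ is the Fréchet subdifferential, and $|\partial f|(u)=\inf\{\|u^*\|:u^*\in\partial f(u)\}$. Since $|\partial f|\ge|\nabla f|$, a lower bound on $|\partial f|$ outside $E$ is a weaker assumption than the same bound on $|\nabla f|$. The proof below follows the minimum of $f$ over concentric balls, a device familiar from the eikonal and infinity Laplace equations, cf. [4, 5].

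**Theorem 5.1.** *Let $f$ be lower semicontinuous on $\mathbb R^n$, $S\ne\emptyset$, $0<f(x)<\infty$, $\gamma>0$, and $E\subset\mathbb R^n$. If $\Omega(x)\cap M(f)=\emptyset$ and $|\partial f|\ge\gamma$ on $\Omega(x)\setminus E$, then (6) holds.*

*Proof.* Put $R=d(x,S)$ and $m(r)=\min_{B_r(x)}f$ for $0\le r<R$. The function $m$ is positive and nonincreasing, and $m(0)=f(x)$. For $r>0$, a point $u_r$ at which the minimum is attained belongs to $\Omega(x)$. It is not a local minimizer, so $\|u_r-x\|=r$.

Near $u_r$ we have $f(v)\ge m(\|v-x\|)$, with equality at $v=u_r$. If $m$ is differentiable at $r$, it follows that
$$m'(r)(u_r-x)/r\in\partial f(u_r).$$
Hence $|m'(r)|\ge\gamma$ for almost all $r\in(0,R)$ outside the set $\{\|u-x\|:u\in E\cap\Omega(x)\}$. The outer measure of this set is at most $\mathcal H^1(E\cap\Omega(x))$. Lebesgue's theorem on monotone functions now gives
$$f(x)\ge\int_0^R|m'(r)|\,dr\ge\gamma\big(R-\mathcal H^1(E\cap\Omega(x))\big).\qquad\square$$

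Arguing as in Corollary 4.1, we obtain a sufficient criterion for functions on $\mathbb R^n$ that are lower semicontinuous near $\bar x$.

**E4.** For some $\delta>0$, $f$ has no local minimizers in $B_\delta(\bar x)\cap[0<f<\delta]$, and there is a set $E$ with $\Theta_E<1$ such that
$$\liminf_{x\to\bar x,\ f(x)\downarrow0,\ x\notin E}|\partial f|(x)>0.$$

In $\mathbb R^n$, criterion C7 of [9] is the case $E=\emptyset$ of E4, because $0\in\partial f(u)$ at every local minimizer $u$. The function in Example 4.1 satisfies E4 but not C7.
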